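# Exponential, Linear and Constant Schedules for the Reconfiguration of Ruling Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Censor-Hillel and Rabie showed that, in a graph of diameter at least 4, one maximal independent set (MIS) can be turned into any other in a constant number of parallel steps through independent 4-dominating sets. They also showed that 3-domination can force $\Omega(n)$ steps, and asked what happens for $(a,b)$-ruling sets. We prove lower bounds that show how far these results can be extended, and we match them for all but one value of $b$. Throughout, nodes at distance less than $a$ may not change in the same step.

Fix $a\ge2$ and consider connected $n$-node graphs of diameter at least $8a$. Over the inputs that have a schedule, the worst-case length of a shortest one is $2^{\Theta(n)}$ for $a\le b\le 2a-2$, it is $\Theta(n)$ for $2a\le b\le 3a-3$, and it is constant for $b\ge 3a-2$. Deciding existence is PSPACE-complete in the first range. A schedule is guaranteed to exist exactly when $b\ge3a-2$, and it can then be found efficiently in the LOCAL model.

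For the remaining value $b=2a-1$ we prove an $\Omega(n)$ bound, which we match only for $a=2$. Thus MIS reconfiguration with 2-domination can take exponentially many steps, while with 3-domination existence is decidable in polynomial time and linear length suffices.

## 1 Introduction

Suppose that a network is watched by a set of monitors. The monitors must be at distance at least $a$ from each other, so that they do not interfere, and every node must be within distance $b$ of a monitor. Such a set is an *$(a,b)$-ruling set*. From time to time the duty passes from the current set $\alpha$ to a new set $\beta$. The handover proceeds in steps. Many nodes may join or leave in one step, but no two of them may be at distance less than $a$, and both guarantees must hold after every step. We ask when such a *reconfiguration schedule* exists and how long it has to be.

Censor-Hillel and Rabie [7] introduced this problem for $a=2$. For $b=4$ they gave a schedule of constant length in every graph of diameter at least 4. For $b=3$ they gave inputs with no schedule, and inputs that need $\Omega(n)$ steps. They asked which relation between $a$ and $b$ guarantees a schedule that can be found efficiently. Applying their algorithm to the power graph $G^{a-1}$ shows that $b\ge 4a-4$ suffices when the diameter is large. Their work also leaves open whether linear length is the worst that can happen when $b$ is too small.

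Our first result is that nothing can be guaranteed below $b=3a-2$, and that for $b\le 2a-2$ the cost can be exponential (Section 6). Call an $(a,a-1)$-ruling set a *net*. For $a=2$, a net is an MIS.

**Theorem 1.** *Fix $a\ge 2$ and $b$. In each of the following classes of inputs, $\alpha$ and $\beta$ are nets and the diameter is $\Omega(n)$.*

1. *If $a-1\le b\le 3a-3$, there are trees of maximum degree 3 with no schedule.*
2. *If $2a-1\le b\le 3a-3$, there are trees of maximum degree 3 on which a schedule exists, but every schedule has length $\Omega(n)$ and finding one takes $\Omega(n)$ rounds.*
3. *If $a\le b\le 2a-2$, there are graphs of bounded bandwidth, and hence bounded degree, on which a schedule exists but every schedule has length $2^{\Omega(n)}$. Deciding whether a schedule exists is PSPACE-complete on graphs of bounded bandwidth.*

The remaining results show that these bounds are tight. First, the threshold $3a-2$ is exact (Section 3). We write $\mathtt{MIS}$ for the round complexity of finding an MIS in an $n$-node graph.

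**Theorem 2.** *Let $b\ge 3a-2$ and let $G$ be connected, of diameter at least $3a-2$. Any two $(a,b)$-ruling sets of $G$ are joined by a schedule of length at most 46, which can be found in $O(a(\mathtt{MIS}+\log^*n))$ rounds.*

Second, the exponential bound does not extend to $b=2a$ (Section 4).

**Theorem 3.** *Let $b\ge 2a$ and let $G$ be connected, of diameter at least $8a$. If two $(a,b)$-ruling sets of $G$ are joined by a schedule, then they are joined by one of length $O(an)$.*

The idea is that two selected nodes at distance $a$ or $a+1$ can cover for each other and travel as a pair. Either such a pair can tour the whole graph, or the selected nodes are confined to small blocks that do not interact.

Third, the linear lower bound of [7] for 3-domination cannot be improved (Section 5).

**Theorem 4 (informal).** *For $a=2$ and $b=3$, the existence of a schedule in a connected graph can be decided in polynomial time. If a schedule exists, then one of length $O(n)$ exists.*

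A shortest schedule never repeats a set, so its length is below $2^n$. For fixed $a$ and connected graphs of diameter at least $8a$, we obtain the following picture.

| Range | Does a schedule always exist? | Worst-case length when one exists |
|---|---|---|
| $a\le b\le 2a-2$ | no | $2^{\Theta(n)}$ |
| $b=2a-1$ | no | $\Omega(n)$, and $\Theta(n)$ if $a=2$ |
| $2a\le b\le 3a-3$ | no | $\Theta(n)$ |
| $b\ge 3a-2$ | yes | $O(1)$ |

We do not determine the worst-case length for $b=2a-1$ with $a\ge3$.

### 1.1 Related work

**Distributed Reconfiguration.** The closest work is [7], which already gives the constant-length algorithm for $(a,b)=(2,4)$, and non-existence and the linear lower bounds for $(2,3)$. Our proof of Theorem 2 borrows its idea of passing through helper nodes and resolving conflicts between helpers with an MIS. The step rule for $a>2$ is not specified in [7]. Ours is the rule of [7] applied in $G^{a-1}$. Distributed reconfiguration has also been studied for colorings [3, 5] and vertex covers [6].

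**Distributed Constructions.** Ruling sets were introduced by Awerbuch et al. [1]. An MIS can be found in $O(\log n)$ randomized rounds [16], in $\tilde O(\log^{5/3}n)$ deterministic rounds [9], and in $O(\log^*n)$ rounds when the degree is bounded [15]. Hence, for fixed $a$, Theorem 2 takes $O(\log^* n)$ rounds on bounded-degree graphs.

**Centralized Reconfiguration.** PSPACE-completeness is known for dominating sets [12], distance-$r$ dominating sets [2] and distance-$d$ independent sets [13]. Those problems constrain the size of the set, whereas ours has no size constraint. Bonsma and Cereceda [4] constructed superpolynomial distances between colorings. Our reduction starts from the word problem of Wrochna [17].

The structure behind Theorem 3 resembles that of $(\Delta+1)$-colorings, which form frozen colorings and one large component [8, 5]. The way we steer a pair of nodes is a discrete form of the mountain climbing argument [11].

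## 2 Preliminaries

The graph $G=(V,E)$ is connected and has $n$ nodes. All distances $d(\cdot,\cdot)$ are measured in $G$, and $N(v)$ and $N[v]$ are the open and closed neighborhoods of $v$. Round complexities refer to the LOCAL model. Each node knows whether it is in $\alpha$ and in $\beta$, and must output its membership in every set of the schedule.

Throughout, $k=a-1$. Two nodes are *far* if their distance exceeds $k$, and a set is *separated* if its nodes are pairwise far. We write $B(U,r)$ for the set of nodes within distance $r$ of $U$, and abbreviate $B(U)=B(U,k)$. A set $S$ *covers* the nodes of $B(S,b)$.

A *state* is a separated set that covers $V$, that is, an $(a,b)$-ruling set. Its nodes are called *tokens*. A *net of $W\subseteq V$* is a maximal separated subset $H$ of $W$, so that $W\subseteq B(H)$. The nets of the introduction are the nets of $V$.

**Definition 1 (Reconfiguration Schedules).** A *schedule* of length $\ell$ from $\alpha$ to $\beta$ is a sequence $(S_0,\dots,S_\ell)$ such that:

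1. $S_0=\alpha$ and $S_\ell=\beta$,
2. every $S_i$ is a state, and
3. every symmetric difference $S_{i-1}\oplus S_i$ is separated.

Given condition (2), condition (3) is equivalent to $S_{i-1}\cup S_i$ being separated. A step can therefore be *serialized* into at most $n$ steps that change one node each, by performing the additions first. Schedules can be reversed, and any state can be extended to a net of $V$ in one step.

## 3 A reconfiguration schedule of constant length

**Theorem 2.** *Let $b\ge 3a-2$ and let $G$ be connected, of diameter at least $3a-2$. Any two states are joined by a schedule of length at most 46, which can be found in $O(a(\mathtt{MIS}+\log^*n))$ rounds.*

Here $b\ge 3k+1$. We thin out the two sets until their conflicts form a matching. We then switch each matched pair while temporary tokens cover its surroundings.

### 3.1 Units and gates

Extend $\alpha$ and $\beta$ to nets $\alpha^+$ and $\beta^+$ of $V$. Let $J\subseteq\alpha^+$ and $K\subseteq\beta^+$ be maximal subsets with pairwise distances at least $2k+2$. Every node is within distance $k+(2k+1)$ of each of them, so $J$ and $K$ are states.

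A *unit* is a pair $(x,v)\in J\times K$ with $1\le d(x,v)\le k$. Its *region* is $R=B(\{x,v\})$. Every node is within distance $k$ of at most one node of $J$ and at most one node of $K$. Hence units are disjoint, and $R$ contains no other node of $J\cup K$.

Let $\Phi$ consist of the nodes of $J\cup K$ that are in no unit, together with a net of $V\setminus B(J\cup K)$. Any two nodes of a region are within distance $3k$. Therefore:

> (†) A separated set that contains $\Phi$ and meets every region is a state.

A *gate* of $w\in\{x,v\}$ is a node outside $R$ at distance $k+1$ from $w$. The diameter of $G$ exceeds $3k$, so $R\ne V$ and at least one of $x,v$ has a gate. Choose one gate for each member that has one.

A gate of $x$ is far from all of $J$, and is within distance $k$ of at most one node of $K$. It thus lies in at most one region, and the same holds for a gate of $v$. Let each unit point to the units whose regions contain its chosen gates. This gives two digraphs of outdegree at most 1. Each can be properly 3-colored in $O(\log^*n)$ rounds [10]. The product is a 9-coloring of the units in which no chosen gate of a unit lies in a region of the same color.

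Call a unit *deep* if some $z\in R$ is at distance more than $2k+1$ from all of its chosen gates. Exactly one member of a deep unit has a gate. Denote this member by $w'$ and the other one by $w$.

**Lemma 1.** *Every deep unit has nodes $p,z\in R\cap B(w,k+1)$ such that consecutive nodes of $w,p,z,w'$ are far. Moreover, $p$ and $z$ are far from $(J\cup K)\setminus\{w,w'\}$.*

*Proof.* Let $q$ be the chosen gate of $w'$, and let $z\in R$ satisfy $d(z,q)>2k+1$. Then $z\notin B(w')$, so $z\in B(w)$. Since $k<d(w,q)\le 2k+1$, a shortest path from $w$ to $q$ has a node $p$ with $d(w,p)=k+1$ and $d(p,q)\le k$. Hence $p$ is far from $z$. As $w$ has no gate, every node at distance $k+1$ from $w$ lies in $B(w')$. In particular, $p\in R$.

By symmetry, assume $w\in J$. The other nodes of $J$ are at distance at least $2k+2$ from $w$, so they are far from $p$ and $z$. A node $u\in K\setminus\{w'\}$ is far from $w$. Every path from $p$ or $z$ to $u$ therefore contains a node at distance $k+1$ from $w$. That node lies in $B(w')$, so it is far from $u$. ∎

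We call $p$ and $z$ the *helpers* of the unit. They lie in no other region.

### 3.2 Completing the proof

*Proof of Theorem 2.* Select a maximal family of deep units whose helpers, together with $\Phi$, form a separated set. If a deep unit is not selected, then one of its helpers is within distance $k$ of a node of $\Phi$ or of a selected helper. That node is within distance $2k+1$ of $w$, so it covers $B(w)$.

For a selected unit, write the sequence of Lemma 1 as $x,y_1,y_2,v$, reversing it if necessary. The schedule has five parts.

1. Go from $\alpha$ to $\alpha^+$, to $J$, and to $J\cup\Phi$.
2. In every selected unit, replace $x$ by $y_1$, and then add $y_2$.
3. For each of the 9 colors, consider the unselected units of that color, and let $W$ be the union of their regions.
   - (a) Add temporary tokens so that the tokens outside $W$ form a net of $V\setminus W$.
   - (b) Delete the nodes $x$ of these units.
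   - (c) Add their nodes $v$.
   - (d) Delete the temporary tokens.
4. In every selected unit, delete $y_1$, and then replace $y_2$ by $v$.
5. Go to $K$, to $\beta^+$, and to $\beta$.

The length is $3+2+36+2+3=46$. The union of any two consecutive sets is separated, by Lemma 1 and because temporary tokens lie outside $W$.

By (†), covering needs to be checked only after step 3(b). At that point every node outside $W$ is within distance $k$ of a token. This includes the chosen gates of the units being switched, so every node within distance $2k+1$ of such a gate is covered. What remains of $W$ lies in the sets $B(w)$ of unselected deep units, which are covered by $\Phi$ and the selected helpers.

Finally, the construction uses two 3-colorings and a constant number of maximal sets. Each maximal set is an MIS of an auxiliary graph. All auxiliary graphs have at most $n$ nodes, and one round in any of them takes $O(a)$ rounds in $G$. ∎

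## 4 A reconfiguration schedule of linear length

**Theorem 3.** *Let $b\ge 2a$ and let $G$ be connected, of diameter at least $8a$. If two states are joined by a schedule, then they are joined by one of length $O(an)$.*

By Theorem 2 we may assume $2k+2\le b\le 3k$. Every node has eccentricity at least $4k+4$. We first describe how to move a token along an edge. We then define *mobile* states and show that they can all reach one common state. Finally, we analyze the case in which no mobile state is nearby.

### 4.1 Moving a token along an edge

Let $X$ consist of one node or of two far nodes, called *runners*. Let $C$ be a separated set of *reserved* nodes. A set is *$(X,C)$-standard* if it has the form
$$X\cup (C\setminus B(X))\cup J,\qquad\text{where $J$ is a net of } V\setminus B(X\cup C).$$
Such a set is a state, since every node is within distance $2k$ of it. Any state containing $X$ can be made $(X,\emptyset)$-standard in one step. Adding a runner to $C$, or removing one from $C$, leaves the state standard as long as $C$ stays separated.

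Let $x$ be a runner, and let $x'$ be a neighbor of $x$ that is far from the other runner, if there is one. Put $R=B(\{x,x'\})$ and $X'=(X\setminus\{x\})\cup\{x'\}$. A *shift* of $x$ to $x'$ starts from an $(X,C)$-standard state and proceeds as follows.

1. Delete all tokens in $B(x')$ other than $x$.
2. Extend what remains of $J$ to a net $J'$ of $V\setminus B(X\cup C\cup\{x'\})$. Then add temporary tokens until the tokens other than $x$ form a net $H$ of $V\setminus R$.
3. If $H$ does not cover $V$, stop: the shift *fails*. Otherwise delete $x$.
4. Add $x'$.
5. Delete the temporary tokens.
6. Add the missing nodes of $C\setminus B(X')$, and extend $J'$ to a net of $V\setminus B(X'\cup C)$.

**Lemma 2.** *The steps of a shift form a schedule. A shift that does not fail ends in an $(X',C)$-standard state. It does not fail if there is a second runner $y$ with $d(y,x),d(y,x')\in\{k+1,k+2\}$.*

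*Proof.* Each added node is far from the current tokens by construction, so we only check the deletions. After step 1, every node of $X\cup C\cup J$ is a token or is within distance $k+1$ of a runner. Since $B(X\cup C\cup J)=V$, every node is within distance $2k+1$ of a token. After step 5, the same argument applies to $X\cup\{x'\}\cup C\cup J'$.

For the last claim, $y$ belongs to $H$ and covers $R$, because $b\ge 2k+2$. All other nodes lie in $B(H)$. ∎

In particular, two runners at distance $k+1$ on a shortest path can travel along it, by alternately shifting the front one and the rear one.

### 4.2 Mobile states

An *exit* from $p_0$ is a walk $(p_0,\dots,p_m)$ with $m\le 4k$ such that

- $d(p_0,p_i)=i$ for $i\le k+2$,
- $d(p_0,p_i)\ge k+3$ for $i>k+2$, and
- $d(p_0,p_m)\ge 2k+2$.

Every shortest path of length $2k+2$ is an exit. A state is *mobile* if it contains the nodes $p_0$ and $p_{k+1}$ of some exit.

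An exit gives two runners enough room to change direction. To show this we use the chessboard theorem of Steinhaus [14]. It says that if each cell of a rectangular board is good or bad, then either a path of good cells with horizontal and vertical moves joins the first and last columns, or a path of bad cells that may also use diagonal moves joins the first and last rows.

**Lemma 3.** *Let $(p_0,\dots,p_m)$ be an exit, and let $d(p_0,q)=k+1$. Suppose that every node of $C\setminus\{p_0\}$ is at distance at least $2k+3$ from $p_0$. Then from any $(\{p_0,p_{k+1}\},C)$-standard state, a $(\{p_0,q\},C)$-standard state can be reached in $O(k^2)$ steps.*

*Proof.* Let $(q_0,\dots,q_{k+1})$ be a shortest path from $p_0$ to $q$. Consider the board with rows $0\le i\le m$ and columns $0\le j\le k+1$. Call the cell $(i,j)$ *low* if $d(p_i,q_j)\le k$, *high* if $d(p_i,q_j)\ge k+3$, and *good* otherwise.

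The distances at two touching cells differ by at most 2, even diagonally, so a low cell never touches a high one. Row $0$ has no high cell and row $m$ has no low cell. Hence no path of bad cells joins these rows, and a path of good cells joins column $0$ to column $k+1$. The only good cells of column $0$ are $(k+1,0)$ and $(k+2,0)$, so we may start the path at $(k+1,0)$.

By Lemma 2, the runners can follow this path using $O(k^2)$ shifts. When a runner is at $q$, we reserve $q$; the set $C\cup\{q\}$ is separated. The runners then follow the path backwards, which gives a $(\{p_0,p_{k+1}\},C\cup\{q\})$-standard state.

All nodes of $C$ are now tokens, and $p_0$ covers both $B(p_{k+1})$ and $B(q)$. We can therefore delete $p_{k+1}$, add $q$ if it is missing, and extend $J$ to a net of $V\setminus B(C\cup\{p_0,q\})$. ∎

Fix a maximal set $K\subseteq V$ with pairwise distances at least $2k+3$. It is a state, since $b\ge 2k+2$.

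**Lemma 4.** *The state $K$ can be reached from every mobile state in $O(kn)$ steps.*

*Proof.* Take the nodes $p_0,p_{k+1}$ of the exit as runners, with $C=\emptyset$, and put $c_0=p_0$. Some node is at distance at least $4k+4$ from $c_0$, so some $c_1\in K$ has $d(c_0,c_1)\ge 2k+2$. List $K$ as $c_1,\dots,c_s$, in the order in which a depth-first search from $c_1$ visits its nodes. Then $\sum_{i=0}^{s-1}d(c_i,c_{i+1})\le 3n$. Also $s\le n/(k+1)$, because the balls $B(c_1),\dots,B(c_s)$ are disjoint.

For $i=0,\dots,s-1$, use Lemma 3 at $c_i$ to place the second runner on a shortest path from $c_i$ to $c_{i+1}$. Let the runners travel along this path until one is at $c_{i+1}$ and the other is $k+1$ behind it. Then reserve $c_{i+1}$. The last $2k+2$ edges of the path, reversed, form an exit from $c_{i+1}$, so the next iteration can start.

At the end $C=K$. The node $c_s$ is a runner, and the other nodes of $K$ are far from both runners. Thus the state contains $K$, and we delete all other tokens. The total length is $O(k^2s+n)=O(kn)$. ∎

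### 4.3 When no mobile state is nearby

**Lemma 5.** *Let $H$ be a set that does not cover $V$. From any state $S\subseteq B(H)$, a mobile state can be reached in $O(k)$ steps.*

*Proof.* Let $d(z,H)>b$. Every node of $B(H)$ is at distance at least $b+1-k\ge k+3$ from $z$. Let $u$ be a token closest to $z$, and let $(p_0,\dots,p_D)$ be a shortest path from $z$ to $u$, so that $k+3\le D\le b$. Appending a shortest path from $u$ to $H$ gives an exit from $z$.

By the choice of $u$, the node $p_{D-k-1}$ is far from all tokens. Add it, and let it travel together with $u$ until the two runners are at $p_0$ and $p_{k+1}$. ∎

**Lemma 6.** *Let $\alpha$ be a net of $V$. Either a mobile state can be reached from $\alpha$ in $O(n)$ steps, or every state reachable from $\alpha$ can be reached in $n+1$ steps.*

*Proof.* Let $T=n+6a$, and let $\mathcal S$ be the set of states reachable from $\alpha$ in at most $T$ steps. Assume that no mobile state is reachable in $T+O(k)$ steps, for a sufficiently large hidden constant. By Lemma 5:

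> (∗) If $H$ does not cover $V$, then no state within $T+2$ steps of $\alpha$ is contained in $B(H)$.

*The block of a token.* Let $x_0\in\alpha$. The state $\alpha$ is $(\{x_0\},\{x_0\})$-standard. Shift the runner along an exit from $x_0$. If $k+1$ shifts succeeded, then the reserved node $x_0$ would be a token again and the state would be mobile. So one of these shifts fails, leaving a state $H\cup\{x\}$ in which $H$ does not cover some node $z$.

Let $F=V\setminus B(H)$. This set contains $x$ and $z$. It is contained in the set $R$ of the failed shift, so any two of its nodes are within distance $2k+1$. Consequently $H\cup\{y\}$ is a state for every $y\in F$.

Join two nodes of $F$ if they are far, and let the *block* $Q$ of $x_0$ be the component of $x$ in this graph. Then $H\cup\{y\}\in\mathcal S$ for every $y\in Q$. Also, every node of $F\setminus Q$ is within distance $k$ of every node of $Q$.

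We have $z\notin Q$. Otherwise $H\cup\{z\}\in\mathcal S$, and adding the node $p_{k+1}$ of an exit from $z$, which is far from $H$, would give a mobile state. Hence $Q\subseteq B(z)$. We now establish five properties.

**(a) For every $S\in\mathcal S$, the set $S\cap F$ is a nonempty subset of $Q$.** It is nonempty by (∗). There is a schedule from $H\cup\{x\}$ to $S$ that stays in $\mathcal S$, passing through $\alpha$. Each node of $F$ added along it is far from a token already in $F$, so by induction it lies in $Q$.

**(b) For every $S\in\mathcal S$, each $w\in S\setminus Q$ is far from $Q$.** Suppose that $d(w,y)\le k$ with $y\in Q$. Add nodes outside $F$ to $S$ for as long as the set stays separated, and let $H'$ be the part of the result outside $F$. By (a), $w\in H'$.

Since $H'\subseteq B(H)$, and $H'$ would be within $T+2$ steps of $\alpha$ if it were a state, (∗) shows that $H'$ does not cover $V$. The nodes of $H$ are far from all of $F$, so maximality gives $H\subseteq B(H')$. Hence the state $H\cup\{y\}$ is contained in $B(H')$, contradicting (∗).

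**(c) Every $y\in Q$ covers $B(Q)$.** Let $t\in B(Q)$. If $t\in F$, then $d(y,t)\le 2k+1$. Otherwise, a shortest path from $Q$ to $t$ has a node $s\in F$ with a neighbor outside $F$. Then $d(s,H)\le k+1$, so $s$ is far from $z$ and hence $s\notin Q$. Thus $d(y,t)\le d(y,s)+d(s,t)\le 2k$.

**(d) We have $x_0\in Q$.** Each position of the runner between $x_0$ and $x$ belongs to a state of $\mathcal S$, and consecutive positions are adjacent. Starting from $x\in Q$ and going backwards, (b) places them all in $Q$.

**(e) Two blocks are equal or disjoint.** Suppose that a block $Q'$ meets $Q$ and that $y\in Q\setminus Q'$. By (a) for $Q'$, the state $H\cup\{y\}$ meets $Q'$, so some $h\in H$ lies in $Q'$. Since $Q\subseteq B(z)$, we have $z\in B(Q')$. By (c) for $Q'$, the node $h$ covers $z$, a contradiction.

*Conclusion.* Every node is within distance $k$ of $\alpha$. By (b) and (d), every token of a state in $\mathcal S$ thus lies in a block. By (a), each state of $\mathcal S$ consists of a nonempty separated subset of every block.

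Conversely, every set of this form is a state. Distinct blocks are far from each other by (b) and (e), since each node of a block occurs in a state of $\mathcal S$. Covering follows from (c) and (d).

Any two sets of this form are joined in $n+1$ steps: keep one token per block, move these tokens in parallel along paths of far pairs to nodes of the target, and add the remaining nodes of the target. So all of $\mathcal S$ is within $n+1<T$ steps of $\alpha$. It follows that $\mathcal S$ contains every reachable state. ∎

### 4.4 Completing the proof

*Proof of Theorem 3.* Extend both states to nets of $V$. If the second alternative of Lemma 6 holds for either net, then the two nets are within $n+1$ steps of each other. Otherwise both reach a mobile state in $O(n)$ steps, and both reach $K$ in $O(kn)$ steps by Lemma 4. ∎

## 5 A complete characterization for 3-domination

In this section $a=2$ and $b=3$. A pair of runners is no longer guaranteed to move, so a different argument is needed.

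If the diameter is at most 3, then every nonempty independent set is a state. The union of two consecutive states is a clique of the complement of $G$. Hence a schedule exists if and only if $\alpha$ and $\beta$ lie in the same component of the complement, and then $n+1$ steps suffice. This is essentially the small-diameter analysis of [7]. From now on, the diameter is at least 4.

A node $v$ *seals* its neighbor $z$ if every node at distance 2 from $z$ is adjacent to $v$. For example, a leaf is sealed by its neighbor. We classify the nodes as follows.

- A *tip* is a node that seals no node.
- A node is *heavy* if it seals a tip, and *light* otherwise. In particular, tips are light.
- A heavy node is *loose* if it is at distance 2 from some sealed tip, and *rigid* otherwise.

Join two rigid nodes if their distance is exactly 2, and call the resulting components *clusters*. A state *occupies* the clusters that it meets.

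Let $\mathcal A$ be a family of clusters. A cluster $C\in\mathcal A$ is *erasable* from $\mathcal A$ if there are $v\in C$ and a non-rigid node $h$ with $d(v,h)=2$, such that no cluster of $\mathcal A\setminus\{C\}$ is contained in $N(h)$. We call $(v,h)$ a *witness*. An erasable cluster remains erasable when other clusters are removed. Removing erasable clusters until none is left therefore gives a family that does not depend on the order. The *core* of a state is the family obtained in this way from the clusters that it occupies.

**Theorem 4 (formal).** *Let $G$ be connected, of diameter at least 4. Two $(2,3)$-ruling sets are joined by a schedule if and only if they have the same core. In that case they are joined by a schedule of length $O(n)$.*

The cores can be computed in polynomial time directly from the definitions.

### 5.1 Local operations

If $v$ seals $z$, then
$$B(z,3)\subseteq B(v,2).\tag{1}$$
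Some node is at distance 3 from $z$, since otherwise $N[z]\cup N[v]=V$ and the diameter is at most 3. Hence $|B(z,2)|<|B(v,2)|$, and the sealing relation has no cycles. By (1), every ball of radius 3 then contains the ball of radius 3 around some tip. Thus *an independent set that covers all tips is a state*.

To *saturate* a state is to add tips until every tip is a token or is adjacent to one. After saturating, we may *delete* any tokens that are at distance 2 from a fixed token $h$, because $h$ covers their neighborhoods. The next lemma lets us *insert* a node.

**Lemma 7.** *Let $S$ be a state, and let $v$ be a node whose neighbors in $S$ are all light. Suppose that $v$ is light, or that $S$ has a token at distance 2 from $v$. Then $O(1)$ steps lead to a state consisting of $v$, the set $S\setminus N(v)$, and some tips.*

*Proof.* Saturate $S$. If no token is adjacent to $v$, add $v$. Otherwise, keep one token $x\in N(v)$, which is light, and delete the other tokens of $N(v)$, which are at distance 2 from $x$. Let $R=N[x]\cup N[v]$, and note that every node of $R$ covers $R$.

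Add tips outside $R$ for as long as possible, and let $H_0$ be the set of tokens other than $x$. Then $H_0\cup\{v\}$ covers all tips, and is a state of the required form. Extend $H_0$ to a net $H$ of $V\setminus R$. It suffices to go from $H\cup\{x\}$ to $H\cup\{v\}$.

If $H$ is a state, pass through it. Otherwise some tip $z$ has $d(z,H)\ge4$. Then $B(z,2)$ is contained in $R$ and has no neighbor in $H$. Define $p$ as follows. If $x$ is not adjacent to $z$, let $p=z$. Otherwise, since $x$ does not seal $z$, let $p$ be a node at distance 2 from $z$ that is not adjacent to $x$.

If $v$ is light, define $q$ for $v$ in the same way. If instead $S$ has a token at distance 2 from $v$, then this token is in $H$ and covers $N[v]$. So $z\notin N[v]$, and we let $q=z$.

Consecutive nodes of $x,p,z,q,v$ are equal or non-adjacent. Each of them forms a state together with $H$, so we can move one token along this sequence. ∎

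**Lemma 8.** *Let $v$ be loose, and let $S$ be a state with no heavy neighbor of $v$. Then $v$ can be inserted or deleted in $O(1)$ steps, with no other change to the heavy tokens.*

*Proof.* It suffices to obtain a token at distance 2 from $v$. Let $z$ be a tip with $d(v,z)=2$ that is sealed by some node $u$. If $z$ has no heavy neighbor in $S$, insert $z$ by Lemma 7.

Otherwise let $y\in S$ be a heavy neighbor of $z$, and let $z'$ be a tip sealed by $y$. If $d(z,z')\le 1$, then $d(z',v)\le3$. If $d(z,z')=2$, then both $z'$ and $v$ are adjacent to $u$. In both cases (1) gives $d(y,v)\le 2$. As $y$ is neither $v$ nor a neighbor of $v$, it is the required token. ∎

Call a state *clean* if it has no loose token. By Lemma 8, every state can be made clean in $O(n)$ steps without changing its rigid tokens.

**Lemma 9.** *Let $v$ be a rigid token of a clean state, and let $d(v,h)=2$. Each of the following takes $O(1)$ steps and ends in a clean state.*

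1. *If $h$ is not rigid and is adjacent to no rigid token, then $v$ can be deleted with no other change to the rigid tokens.*
2. *If $h$ is rigid, then $v$ can be replaced by $h$. The only other change to the rigid tokens is that some tokens of the same cluster may be deleted.*

*Proof.* For item 1, insert $h$ by Lemma 7 or Lemma 8, and delete $v$. If $h$ is loose, delete it again.

For item 2, let $u$ be a rigid token adjacent to $h$, and let $z$ be a tip sealed by $u$. Since $h$ is not loose, $d(h,z)\ne2$. So $d(h,z)\le1$ and $d(v,z)\le 3$. By (1) and independence, $d(u,v)=2$. Thus all such tokens $u$ lie in the cluster of $v$ and can be deleted together. Now insert $h$ by Lemma 7, and delete $v$. ∎

By item 2, a token can *tour* an occupied cluster $C$ in $O(|C|)$ steps. It visits every node of $C$ and ends at any prescribed node, as the only token of $C$. Tokens of other clusters are unaffected.

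It follows that no edge joins two clusters occupied by the same state, since we could bring tokens to both of its ends. Two neighbors of a node are adjacent or at distance 2. Hence *every set $N(h)$ meets at most one of the clusters that a state occupies*.

### 5.2 Completing the proof

*Proof of Theorem 4.* **If there is a schedule, then the cores are equal.** By serializing, it suffices to compare two states $S$ and $S\setminus\{v\}$. They occupy the same clusters unless $v$ is the only token of a cluster $C$.

In that case, a tip sealed by $v$ is covered by some $h\in S\setminus\{v\}$, and (1) gives $d(v,h)=2$. The node $h$ is not rigid, since otherwise it would lie in $C$. Every other occupied cluster has a token, which is not in $N(h)$. So $C$ is erasable from the family occupied by $S$, and the two cores agree.

**If the cores are equal, then there is a schedule of length $O(n)$.** Fix a *base node* in each cluster of the core. We first take $\alpha$ to a clean state whose rigid tokens are exactly the base nodes.

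Make the state clean, and reduce every occupied cluster to one token. Let $C_1,\dots,C_r$ be the clusters removed when computing the core, in order, with witnesses $(v_i,h_i)$. Let $C_{r+1},\dots,C_s$ be the core. For $j=1,\dots,s$, tour $C_j$, ending at $v_j$ if $j\le r$ and at the base node otherwise.

During the tour of $C_j$, consider each $i\le r$ with $i<j$ for which $N(h_i)$ meets $C_j$. By the definition of a witness, the touring token is outside $N(h_i)$ at some moment. No rigid token is then adjacent to $h_i$, and we delete $v_i$ by Lemma 9.

After all tours, delete the remaining tokens $v_i$ with $i\le r$, in increasing order of $i$. Lemma 9 applies because $N(h_i)$ meets no later cluster, the earlier clusters are empty, and $v_i\notin N(h_i)$. Clusters are disjoint, so all of this takes $O(n)$ steps.

Do the same for $\beta$. We obtain clean states $S$ and $S'$ with the same rigid tokens. Starting from $S$, insert the light tokens of $S'$ one at a time by Lemma 7. Since $S'$ is independent, this never removes a token of $S'$. Finally, delete all tokens outside $S'$. ∎

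## 6 Impossibility results for ruling set reconfiguration

### 6.1 Non-existence and a linear lower bound

**Theorem 1, items 1 and 2.** *For $a-1\le b\le3a-3$, there are trees of maximum degree 3 with two nets and no schedule between them. For $2a-1\le b\le 3a-3$, there are such trees on which a schedule exists, but has length $\Omega(n)$ and takes $\Omega(n)$ rounds to find.*

*Proof.* Take a path with positions $0,\dots,m(2k+1)$. Let $y_i$ be the node at position $(i-1)(2k+1)$, for $1\le i\le m+1$. For $1\le i\le m$, let $x_i$ be the node $k+1$ positions after $y_i$, and attach to $x_i$ a path of length $k$ that ends at a leaf $z_i$. The sets
$$\alpha=\{y_1,x_1,\dots,x_m\},\qquad \beta=\{y_1,\dots,y_{m+1},z_1,\dots,z_m\}$$
are nets of $V$. If $b\ge 2k+1$, then $y_i$ covers $B(x_i)$. A schedule is then obtained by deleting $x_i$ and afterwards adding $z_i$ and $y_{i+1}$, for $i=1,\dots,m$ in turn.

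Now let $b\le 3k$. In any schedule, let $\tau_i$ be the first index with $x_i\notin S_{\tau_i}$. Some token $w\in S_{\tau_i}$ covers $z_i$, and $w$ is far from $x_i$. Thus $k<d(w,x_i)\le 2k$. For $i\ge2$, this places $w$ at distance between $1$ and $k$ from $x_{i-1}$ or from $x_{i+1}$. That node is therefore absent from $S_{\tau_i-1}$, so $\tau_{i-1}<\tau_i$ or $\tau_{i+1}<\tau_i$. For $i=m$ only the first option is available, and downward induction gives
$$\tau_1<\tau_2<\dots<\tau_m.$$
The length is at least $m=\Omega(n)$.

For the round complexity, let $i=\lfloor m/3\rfloor$ and $j=\lfloor 2m/3\rfloor$. The nodes $x_i$ and $x_j$ have disjoint neighborhoods of radius $\Omega(n)$ that are isomorphic, including the inputs. Exchanging the identifiers in these neighborhoods exchanges the outputs of $x_i$ and $x_j$ in any algorithm that sees no further. Since $\tau_i<\tau_j$ is required under both assignments, such an algorithm fails on one of them with probability at least $1/2$.

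For item 1, remove the node $y_1$ from the tree. Then $\{x_1,\dots,x_m\}$ is a net, and the argument above applies to $i=1$ as well. No $x_i$ can be the first to leave, so no net containing $z_1$ is reachable. ∎

### 6.2 An exponential lower bound

**Theorem 1, item 3.** *Fix $a\le b\le 2a-2$. There are graphs of bounded bandwidth with two nets that are joined by a schedule, but only by schedules of length $2^{\Omega(n)}$. Deciding whether two nets are joined by a schedule is PSPACE-complete on graphs of bounded bandwidth.*

A *word system* has positions $0,\dots,m$, an alphabet for each position, and a set of allowed pairs of letters for every two consecutive positions. A word is *valid* if all of its consecutive pairs are allowed. A *move* changes one letter and keeps the word valid. Wrochna [17, Theorem 3] proved that there is a fixed alphabet with a fixed set of allowed pairs for which it is PSPACE-complete to decide whether one valid word can reach another by moves.

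We first give a word system that needs many moves, and then simulate word systems by ruling sets.

**Lemma 10.** *For every $m\ge1$, there is a word system with alphabets of size at most 7 in which one valid word can reach another, but only with at least $2^{m-1}$ moves.*

*Proof.* Let $w_0,\dots,w_{m-1}\in\mathbb Z_7$ and $w_m\in\{0,1\}$, and require $w_i-2w_{i+1}\in\{0,1,2\}$ modulo 7. A valid word has a unique lift to integers $W_i\equiv w_i$ with $W_m=w_m$ and $W_i-2W_{i+1}\in\{0,1,2\}$. The start word has all $W_i=0$, and the target has $W_i=2^{m-i}$.

A move at position $i$ leaves $W_j$ unchanged for $j>i$, and changes $W_i$ by at most 2. If $i>0$, then the old $W_{i-1}$ minus twice the new $W_i$ lies in $[-4,6]$. This number is congruent to $0$, $1$ or $2$ modulo 7, so it lies in $\{0,1,2\}$. Hence no other entry of the lift changes. As $W_0$ must grow from $0$ to $2^m$, at least $2^{m-1}$ moves are needed.

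To reach the target, define a procedure $\mathrm{inc}(i)$. It calls $\mathrm{inc}(i-1)$ twice if $i>0$, and then adds 1 to $W_i$. During this call, $W_{i-1}-2W_i$ takes the values $0,1,2,0$. So $\mathrm{inc}(m)$ leads from the start word to the target through valid words. ∎

**Lemma 11.** *Fix $k+1\le b\le 2k$. From a word system with bounded alphabets, one can construct in polynomial time a graph of bounded bandwidth with $n=\Theta(m)$ nodes, and a net $S(w)$ for each valid word $w$, such that the following hold.*

1. *If $w$ can reach $w'$ by moves, then there is a schedule from $S(w)$ to $S(w')$.*
2. *A schedule of length $\ell$ from $S(w)$ to $S(w')$ yields a sequence of at most $n\ell$ moves from $w$ to $w'$.*

*The graph is connected, of diameter $\Omega(m)$, provided that some pair is forbidden at every two consecutive positions.*

*Proof.* Let $r=b-k$, so that $1\le r\le k$. The graph has three kinds of parts.

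- **Cells.** For each position $i$ and letter $\sigma$ there is a cell $c=(i,\sigma)$. It consists of a path $p_0,\dots,p_k$ and a node $t_c$ adjacent to $p_{r-1}$ and $p_r$. Write $z_c=p_0$ and $v_c=p_k$. Two cells *clash* if their positions are consecutive and their letters form a forbidden pair.
- **Links.** A link is a new path of length $k$. Whenever $c$ and $c'$ clash, link $v_c$ to $v_{c'}$. For every ordered pair of distinct cells $c,c'$ that clash or have the same position, link $t_c$ to $v_{c'}$.
- **Guards.** In every cell, give each of $p_r,\dots,p_k$ a new neighbor. To each such neighbor, and to each inner node of a link, attach a new path of length $2k$. The midpoint of this path is a *guard*.

The graph is a chain of pieces of bounded size, one for each position. This gives the claims on size, bandwidth, connectivity and diameter.

Any two nodes of a cell are within distance $k$, so a cell holds at most one token. Nodes of different cells are far unless they are the two ends of a link. The guards are far from each other and from all cells, and every node outside the cells is within distance $k$ of a guard.

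Let $S(w)$ contain all guards, the node $v_c$ of each cell $c=(i,w_i)$, and the node $z_c$ of every other cell. By the facts above, $S(w)$ is a net of $V$.

*From moves to schedules.* Suppose that a move changes the letter at position $i$ from $\sigma$ to $\sigma'$, and let $c=(i,\sigma)$ and $c'=(i,\sigma')$. Delete $z_{c'}$, add $v_{c'}$, delete $v_c$, and add $z_c$. These sets are separated because both words are valid.

While one of the two cells is empty, the node $v$ of the other is a token, at distance $k$ from the node $t$ of the empty cell. It covers $t$ and $p_0,\dots,p_{r-1}$. The nodes $p_r,\dots,p_k$ are at distance $k+1\le b$ from guards.

*From schedules to moves.* Serialize the schedule into at most $n\ell$ single changes. No guard is ever deleted. Indeed, since $b\le 2k$, every node that covers the free end of a guard's path is within distance $k$ of that guard. Hence all other tokens always lie in cells.

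We next determine which tokens can cover $z_c$ when $c$ is empty. A path from $z_c$ leaves the cell at $t_c$ or at one of $p_r,\dots,p_k$, after at least $r$ edges. So every guard is at distance at least $r+1+k>b$ from $z_c$. To enter another cell, the path must use a link at $t_c$ or at $v_c$. Thus a node of another cell that covers $z_c$ is either some $v_{c'}$ linked to $t_c$, or the other end of a link at $v_c$. In the second case it is a node $t_{c'}$, or a node $v_{c'}$ of a clashing cell, which is also linked to $t_c$.

No node $t_c$ is ever a token. Otherwise, consider the first one to be added. Just before this, the cell $c$ is empty, so $z_c$ is covered by a token $v_{c'}$ linked to $t_c$. That token is within distance $k$ of $t_c$, a contradiction.

Consequently, whenever a token $v_c$ is deleted, some token $v_{c'}$ linked to $t_c$ remains. These two were tokens together, so the cells do not clash, and therefore they have the same position.

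Now maintain a word whose letter at each position $i$ is some $\sigma$ for which $v_{(i,\sigma)}$ is a token. When this token is deleted, change the letter to that of a remaining token at the same position. The word is always valid, because the nodes $v$ of clashing cells are not far. It starts as $w$, ends as $w'$, and changes at most $n\ell$ times. ∎

*Proof of Theorem 1, item 3.* Apply Lemma 11 to the system of Lemma 10. A schedule exists, and every schedule has length at least $2^{m-1}/n=2^{\Omega(n)}$.

Applying Lemma 11 to Wrochna's system gives PSPACE-hardness. That system forbids some pair, since otherwise every word could reach every other, so the graph is connected. The problem is in PSPACE by Savitch's theorem, because a schedule can be guessed one state at a time. ∎

## 7 Discussion and Open Questions

In graphs of large diameter, the relation $b\ge3a-2$ is exactly what guarantees a schedule, and it also guarantees one of constant length that can be found efficiently. This answers the ruling set question of [7] under the step rule of Definition 1. For maximal independent sets, the worst-case length is now known for every domination radius: it is exponential for 2, linear for 3, and constant from 4 on.

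The main open case is $b=2a-1$ with $a\ge3$. The guards of Section 6 can then be deleted, while a pair of runners from Section 4 can still get stuck. Does linear length always suffice, as it does for $a=2$?

For $2a\le b\le 3a-3$ and diameter at least $8a$, Theorem 3 places the existence problem in NP. Can it be decided in polynomial time?

Finally, for $a\ge3$ one could allow any non-adjacent nodes to change in the same step. Theorem 2 remains valid under that rule, but our lower bound proofs do not apply. What are the thresholds in that model?
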